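# Learning the closest Slater determinant without exponential cost in particle number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Zhao and Dai find a Slater determinant whose fidelity with an $n$-fermion state on $m$ modes is within $\varepsilon$ of the optimum, in time $\exp[O(\frac{n^3}{\varepsilon}\log\frac n\varepsilon)]\,\mathrm{poly}(m)$. With the same classical amplitude queries, we solve this problem in randomized time $\exp[O(\frac1\varepsilon\log\frac1\varepsilon)]\,\mathrm{poly}(m)$, for every $n$. If the optimal fidelity is at least $1/k$, the time is $k^{O(k)}\mathrm{poly}(m,1/\varepsilon)$. We obtain the same bound from quantum copies of a mixed state. Under the exponential time hypothesis, its exponent $k\log k$ is optimal up to the logarithm. We also give a classical algorithm, polynomial at fixed $k$, that uses only the samples and amplitudes available in variational Monte Carlo.

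## I. Introduction

A Slater determinant describes a fermionic state by listing its occupied orbitals. The determinant closest to a correlated state thus supplies its best orbital picture, and the fidelity measures how accurate that picture is. Must the cost of finding it grow exponentially with the number of particles?

Let $\rho$ be a state on $\wedge^n\mathbb C^m$, let $\mathcal S$ be the set of Slater determinants (Slaters), and write
$$\mathrm F(S)=\langle S|\rho|S\rangle,\qquad \mathsf{OPT}=\max_{S\in\mathcal S}\mathrm F(S).$$
We seek the orbitals of an *$\varepsilon$-optimal* Slater, meaning one with $\mathrm F(S)\ge\mathsf{OPT}-\varepsilon$. Paul, Zhao and Dai [1] gave classical and quantum algorithms for this task, both exponential in $\mathrm{poly}(n,1/\varepsilon)$.

**Results.** We show that the exponential cost is governed by $1/\mathsf{OPT}$. Suppose that $\mathsf{OPT}\ge1/k$ for an integer $k\ge2$.

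- **Classical algorithms.** Queries to the amplitudes $\langle S|\psi\rangle$, as in Theorem 1 of Ref. [1], suffice for time $k^{O(k)}\mathrm{poly}(m,1/\varepsilon)$. The one-particle reduced density matrix (1-RDM) need not be supplied. With only occupation-basis samples and amplitudes, the factor $\mathrm{poly}(m)$ becomes $m^{O(\log k)}$.
- **Quantum algorithm.** Single-copy measurements on a mixed state also give time $k^{O(k)}\mathrm{poly}(m,1/\varepsilon)$.
- **Hardness.** The exponential time hypothesis excludes time $2^{o(k)}$, even for explicit pure states of three fermions.

The promise can be dropped by taking $k=\lceil1/\varepsilon\rceil$, because every Slater is $\varepsilon$-optimal when $\mathsf{OPT}<\varepsilon$.

| | Ref. [1] | This work | |
|---|---|---|---|
| Classical, Slater amplitudes | $e^{O(\frac{n^3}\varepsilon\log\frac n\varepsilon)}$ | $e^{O(k\log k)}$ | Thm. 1 |
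| Classical, sample access | $e^{O(\frac{n^3}\varepsilon\log\frac n\varepsilon)}$ | $e^{O(k\log k)}m^{O(\log k)}$ | Thm. 2 |
| Quantum copies | $e^{\mathrm{poly}(n,1/\varepsilon)}$ | $e^{O(k\log k)}$ | Thm. 3 |
| Conditionally excluded | $\mathrm{poly}(1/\varepsilon)$, mixed states | $e^{o(k)}$, pure states | Thm. 4 |

*Table I. Runtimes, omitting factors $\mathrm{poly}(m,1/\varepsilon)$. One may always take $k=\lceil1/\varepsilon\rceil$.*

Ref. [1] also proves a conditional classical lower bound of $m^{\Omega(n)}$. That bound concerns algorithms that receive only unnormalized occupation-basis amplitudes, so there is no conflict. Our results show that it fails once either Slater amplitudes or samples are available.

**Related work.** Exact Slaters can be learned efficiently [2] and tested with a number of copies independent of $m$ [3]. Ref. [1] reports concurrent work whose low-fidelity algorithm is superpolynomial in $n$. For product states and quantum copies, Bakshi et al. [4] achieve time $n^{\mathrm{poly}(1/\varepsilon)}$. Bao, Helsen and Nguyen [5] improve this to $2^{\widetilde O(\varepsilon^{-8})}\mathrm{poly}(n)$. Both algorithms use the tensor-product structure.

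Several of our tools have precedents. Maintaining a short list of nearly orthogonal candidates, truncating excitations and isolating a few important directions all follow Ref. [4]. Raising the weight of a target by guessed filters is the idea of stabilizer bootstrapping [6]. Lemma 2 adapts the argmax argument of Jeronimo, Wu and Xu [7], and is related to the two-body bounds of Christiansen [8]. The fourth-moment computation in Theorem 1 also underlies anticoncentration in fermion sampling [9], and the ratio estimators in Theorem 2 are standard [10]. The hardness proof combines the spin embedding of Ref. [1] with the Motzkin–Straus theorem, which Gurvits used for separability [11].

**Outline.** Section II gives the classical algorithms, Section III the quantum algorithm and Section IV the lower bound. Section V develops the local search shared by all three algorithms. Section VI concludes, and the appendices contain the deferred proofs.

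## II. Algorithms for learning the closest Slater

Let $P_S$ be the projector onto the occupied orbitals of $S$. Put $\mathrm{dist}(S,G)=\|P_S-P_G\|_F$, which is at most $\sqrt{2n}$. For an $m\times m$ matrix $B$ and a reference Slater $G$, called the *center*, define
$$\hat B=\sum_{a,b}B_{ab}c_a^\dagger c_b,\qquad \hat B_G=\hat B-\operatorname{tr}(BP_G).$$
With $\Delta=P_S-P_G$, we have $\hat B_G=\hat B_S+\operatorname{tr}(B\Delta)$.

Let $N_G$ count the particles outside the orbitals of $G$, or equivalently the holes inside them. Let $\Pi_{G,d}$ project onto $N_G\le d$. If $\theta_i$ are the principal angles between $S$ and $G$, then in the state $S$ the observable $N_G$ is a sum of independent Bernoulli variables with means $\sin^2\theta_i$. These means sum to $\mathrm{dist}(S,G)^2/2$, so for $x>0$,
$$\langle S|x^{N_G}|S\rangle\le e^{(x-1)\,\mathrm{dist}(S,G)^2/2}.\tag{1}$$

We fix small constants $\delta_0,\kappa,\eta$ and large constants $C_1,C_0$ in that order, each depending only on its predecessors. Set $r_0=\sqrt{C_0\ln k}$.

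The algorithm shrinks the distance from a list of centers to the optimum until it reaches $r_0$, and then searches locally. Besides fidelities, it uses only the following quantities.

**Definition 1.** A *filtered moment of depth $d\ge1$* is a number
$$\operatorname{Tr}(OM\rho M^\dagger),\qquad M=K_l\cdots K_1\,\chi(N_G).$$
Here $O$ is a product of at most two operators $c_a^\dagger c_b$, the function $\chi$ takes values in $[0,1]$ and vanishes above $d$, and $l=O(\log k)$. Each $K_i$ has the form $1+\hat B_G$ with $\|B\|_F^2=O(k/d)$, and does not increase $N_G$.

By Lemma 2, $\|K_i\Pi_{G,d}\|=O(\sqrt k)$, and hence $\|M\|\le k^{O(\log k)}$.

We analyze each subroutine at a center satisfying its hypothesis. At other centers, the subroutine is abandoned if it exceeds its stated size or time bounds. We amplify estimates by taking medians, at logarithmic cost, so that all are accurate simultaneously with probability $0.99$. Arithmetic and oracle answers use $\mathrm{poly}(m,k,\log\frac1\varepsilon)$ bits.

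### A. Halving the distance

In place of an active space of orbitals, we use an active space of one-body operators. Fix $G$ and $r\ge1$, and put $d=4r^2$ and $\mu=\kappa^2r^2/k$. Let $\sigma\succeq0$ satisfy $\operatorname{Tr}\sigma\le1$ and $\operatorname{Tr}(\sigma N_G^2)\le d^2$. Define
$$Q(B)=\operatorname{Tr}(\hat B_G\,\sigma\,\hat B_G^\dagger).$$

Split $\ker P_G=\mathcal A_p\oplus\mathcal L_p$, where $\mathcal A_p$ is spanned by the eigenvectors of the form $v\mapsto\operatorname{Tr}(\sigma c_v^\dagger c_v)$ with eigenvalue above $\mu/8$. Split $\operatorname{ran}P_G=\mathcal A_h\oplus\mathcal L_h$ in the same way, using $c_vc_v^\dagger$. Consider five mutually orthogonal blocks of matrices:
$$\begin{gathered}\mathcal B_1=\mathrm{Hom}(\ker P_G,\operatorname{ran}P_G),\quad \mathcal B_2=\mathrm{Hom}(\ker P_G,\mathcal A_p),\\ \mathcal B_3=\mathrm{Hom}(\mathcal A_h,\operatorname{ran}P_G),\quad \mathcal B_4=\mathrm{End}(\mathcal L_p),\quad\mathcal B_5=\mathrm{End}(\mathcal L_h).\end{gathered}$$
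Operators from $\mathcal B_1$ lower $N_G$ by one, and the others preserve it. Let $\mathcal V_i$ be spanned by the eigenvectors of $Q|_{\mathcal B_i}$ with eigenvalue above $\mu$. Write $\mathcal B=\bigoplus\mathcal B_i$ and $\mathcal V=\bigoplus\mathcal V_i$, and let $\mathrm{pr}$ denote orthogonal projection. Appendix B proves the following.

**Lemma 1** (Active operators).

*(a) The spaces $\mathcal A_p,\mathcal A_h,\mathcal V_4,\mathcal V_5$ have dimension $O(k)$. Also $\dim\mathcal V_1=O(kr^2)$ and $\dim\mathcal V=O(k^2)$.*

*(b) If $g$ is a standard complex Gaussian vector in a subspace of $\mathcal V$, then $\mathbb E\|\hat g_G\phi\|^2=O(kr^2)$ for every unit vector $\phi$ in the range of $\Pi_{G,d}$.*

*(c) From any $Y\in\mathcal B$ with $\|Y-\mathrm{pr}_{\mathcal B}\Delta\|_F\le s$, one can compute a Slater within distance $3s$ of $S$.*

Estimating these forms entrywise to accuracy $1/\mathrm{poly}(m,k)$ moves each threshold by at most one percent. The arguments below have room for this, so we suppress it.

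**Proposition 1** (Halving). *Let $\mathrm F(S)\ge1/k$ and $r\ge r_0$. Given at most $20k$ Slaters, one within distance $r$ of $S$, we can find at most $20k$ Slaters, one within $r/2$ of $S$. The failure probability is at most $1/(100m^2)$ and the time is $k^{O(k)}\mathrm{poly}(m)$. The procedure uses filtered moments of depth at most $4r^2$, to accuracy $1/\mathrm{poly}(m,k)$. Multiplying all the estimates by a common positive factor does not affect it.*

*Proof.* We process every center. Consider one, $G$, within distance $r$ of $S$. Take $\sigma$ to be $\Pi_{G,d}\rho\Pi_{G,d}$ normalized, and let $\phi_0$ purify it. For a unit vector $\phi$, define its *weight* near $S$ by
$$w(\phi)=\|2^{-N_S}\phi\|^2.$$
Lemma 4(a) gives $w(\phi_0)\ge1/(4k)$. By Lemma 3 and the choice of $C_0$, every $\phi$ with $w(\phi)\ge1/(4k)$ satisfies
$$\|2^{-N_S}\hat B_S\phi\|\le\eta r\sqrt{w(\phi)}\qquad\text{when }\|B\|_F=1.\tag{2}$$

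*The active space captures $\Delta$.* Apply the identity $\operatorname{tr}(B\Delta)=\hat B_G-\hat B_S$ to $\phi_0$, and multiply by $2^{-N_S}$. For a unit $B\in\mathcal B_i$ orthogonal to $\mathcal V_i$, this gives
$$|\operatorname{tr}(B\Delta)|\le\sqrt{4k\mu}+\eta r\le3\kappa r.$$
Therefore $\|\mathrm{pr}_{\mathcal B}\Delta-\mathrm{pr}_{\mathcal V}\Delta\|_F\le3\sqrt5\,\kappa r$.

Write $\Delta_\phi=\gamma_\phi-P_G$, where $\gamma_\phi$ is the 1-RDM of $\phi$. Call $\phi$ *successful* if $\|\mathrm{pr}_{\mathcal V}(\Delta-\Delta_\phi)\|_F\le\kappa r$. In that case Lemma 1(c), applied to an estimate of $\mathrm{pr}_{\mathcal V}\Delta_\phi$, returns a Slater within $24\kappa r\le r/20$ of $S$.

*Random filters produce a successful state.* Put $t=C_1k$. Draw independent standard complex Gaussians $g\in\mathcal V$, and apply in succession the filters
$$K=1+\frac{\eta}{r\sqrt t}\,\hat g_G,$$
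normalizing each time. We stop if $\|g\|_F^2>4t+8\dim\mathcal V$, so Definition 1 is respected. We compute a candidate Slater from each of the resulting states $\phi_0,\dots,\phi_L$.

Suppose the current state $\phi$ is unsuccessful and has weight $w\ge1/(4k)$. Let $B$ be the unit vector along $\mathrm{pr}_{\mathcal V}(\Delta-\Delta_\phi)$. Put $a=\operatorname{tr}(B\Delta)$ and $b=\operatorname{tr}(B\Delta_\phi)$. Then $a-b>\kappa r$ and $|a|\le r$. Lemma 2 gives $|b|\le\|\hat B_G\phi\|\le\sqrt{18}\,r$.

Decompose $g=z\sqrt t\,B+g'$ with $g'\perp B$. With probability at least $\eta^2te^{-4t}\ge e^{-4t}$ we have $|z-1|\le\eta$. Condition on such a $z$, and write $K=K_0+K'$ with $K_0=1+\eta z\hat B_G/r$. Expanding the norm and using Eq. (2),
$$\begin{aligned}\|K_0\phi\|&=1+\eta\operatorname{Re}b/r+O(\eta^2),\\ \|2^{-N_S}K_0\phi\|&\ge\sqrt w\,\bigl(1+\eta\operatorname{Re}a/r-O(\eta^2)\bigr),\end{aligned}$$
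where the implied constants are absolute. The independent vector $g'$ has three properties.

- By Lemma 1(b), $\mathbb E\|K'\phi\|^2\le\eta^4/4$ for large $C_1$. So $\|K'\phi\|\le\eta^2$ with probability at least $3/4$.
- Since $g'$ and $-g'$ have the same law, convexity of the norm gives $\|2^{-N_S}K\phi\|\ge\|2^{-N_S}K_0\phi\|$ with probability at least $1/2$.
- We have $\|g'\|_F^2\le8\dim\mathcal V$ with probability at least $7/8$.

All three hold with probability at least $1/8$. In that case $\|K\phi\|\ge1/2$, and $\sqrt w$ grows by a factor of at least $1+\eta\kappa-O(\eta^2)\ge1+\eta\kappa/2$.

Because $w\le1$, this can happen fewer than $L=O(\log k)$ times in a row. A run therefore reaches a successful state with probability at least $(e^{-4t}/8)^L=k^{-O(k)}$. At that state $\operatorname{Tr}(M\rho M^\dagger)\ge4^{-L}/(4k)$, so the stated accuracy determines its 1-RDM well enough. After $k^{O(k)}\log(2m)$ runs, some candidate $T^\star$ lies within $s=r/20$ of $S$, with the claimed probability.

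*Pruning.* Estimate the score $\operatorname{Tr}(\rho\Pi_{T,4s^2})$ of every candidate $T$ to accuracy $1/(40k)$. Select the candidate with the highest estimate and delete all candidates within $9s$ of it. Do this $20k$ times, or until none remain.

By Lemma 4(a), $T^\star$ has score at least $1/(4k)$. If it were never deleted, every selected score would be at least $1/(5k)$, and their sum would be at least $4$. However, by Lemma 4(b), the pairwise products of the selected projectors have norm at most $1/(20k)$. The sum of these projectors has the same norm as their block Gram matrix, which is at most $2$. This is a contradiction. Hence some selected Slater lies within $10s=r/2$ of $S$.

Only ratios and comparisons of moments were used, which proves the last claim. ∎

### B. Amplitude queries

**Theorem 1** (Classical setting). *Let $\rho=|\psi\rangle\langle\psi|$ have $\mathsf{OPT}\ge1/k$, and suppose $\langle S|\psi\rangle$ can be queried for any Slater $S$. A randomized classical algorithm finds an $\varepsilon$-optimal Slater with probability at least $2/3$ in time $k^{O(k)}\mathrm{poly}(m,1/\varepsilon)$. Without the promise, time $\exp[O(\frac1\varepsilon\log\frac1\varepsilon)]\,\mathrm{poly}(m)$ suffices.*

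*Proof.* Start from any Slater, with $r=\sqrt{2n}$. Apply Proposition 1 until $r\le r_0$, taking $S$ to be a closest Slater. Run the local search of Theorem 5 from each surviving center. Estimate the fidelities of the results to accuracy $\varepsilon/4$ and return the best.

It remains to estimate filtered moments. Let $D=\binom mn$ and let $T$ be a Haar-random Slater. The vectors $|T\rangle^{\otimes2}$ span the irreducible representation of $U(m)$ whose Young diagram has two columns of length $n$. By the hook-content formula, its dimension is
$$D_2=\frac1{n+1}\binom mn\binom{m+1}n\ge\frac{D^2}{n+1}.$$
Schur's lemma gives $\mathbb E|T\rangle\langle T|=I/D$ and $\mathbb E|\langle T|\phi\rangle|^4\le\|\phi\|^4/D_2$ for every $\phi$. Thus, for any operator $X$, the random variable
$$D\,\langle\psi|T\rangle\langle T|X|\psi\rangle\tag{3}$$
has mean $\langle\psi|X|\psi\rangle$. By Cauchy–Schwarz, its second moment is at most $(n+1)\|X\|^2$.

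Take $X=M^\dagger OM$, whose norm is at most $k^{O(\log k)}$. We can evaluate Eq. (3) because each factor is a short combination of operators that send Slaters to multiples of Slaters:

- The operator $O$ is itself of this kind.
- The operator $\chi(N_G)$ is a linear combination of the $n+1$ orbital rotations $e^{2\pi ijN_G/(n+1)}$.
- In each filter we replace $\hat B$ by $[\wedge^n(1+sB)-1]/s$. This changes $X$ by at most $s\cdot\mathrm{poly}(m,k)^{2l}$, which is negligible for a suitable $s$ with $\log(1/s)=O(\log k\log(mk))$.

One sample of Eq. (3) now costs at most $4^l(n+1)^2+1$ queries. Averaging gives each moment in time $k^{O(\log k)}\mathrm{poly}(m)$. ∎

The success probability can be raised to $1-\delta$ by repeating $O(\log\frac1\delta)$ times before the final selection.

### C. Sample access

Write $\psi(I)$ for the amplitude of an occupation-basis state $I$. *Sample access* means that we can draw $I$ with probability $|\psi(I)|^2$ and evaluate any $\psi(I)$ up to a common unknown factor. Variational Monte Carlo assumes this access.

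**Theorem 2** (Sample access). *If $\mathsf{OPT}\ge1/k$, a classical algorithm with sample access to $\psi$ finds an $\varepsilon$-optimal Slater with probability at least $2/3$ in time $k^{O(k)}m^{O(\log k)}\mathrm{poly}(1/\varepsilon)$.*

*Proof.* We add particles one at a time, so that only moments of depth $O(\log k)$ are needed. Draw a sample and order its occupied modes uniformly at random as $x_1,\dots,x_n$. For a closest Slater $S$, put
$$\psi_j=c_{x_{j+1}}\cdots c_{x_n}\psi,\qquad S_j=c_{x_{j+1}}\cdots c_{x_n}S.$$
Each nonzero $S_j$ is a multiple of a Slater, whose occupied space is a hyperplane in that of $S_{j+1}$.

Given $x_{j+1},\dots,x_n$, the probability that $x_j=a$ is $\|c_a\psi_j\|^2/(j\|\psi_j\|^2)$. Since $\sum_ac_a^\dagger c_a=j$ on $j$-particle states, the sequences
$$\alpha_j=\frac{\langle\psi_j|S_j\rangle}{\|\psi_j\|^2},\qquad\beta_j=\frac{\|S_j\|^2}{\|\psi_j\|^2}$$
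are a martingale and a supermartingale, respectively, as $j$ decreases. They satisfy $|\alpha_j|^2\le\beta_j$ and $\beta_n=1$.

Let $\tau$ be the first index with $|\alpha_j|^2\le\beta_j/(4k)$, or $0$ if there is none. Let $p$ be the probability that there is none. Optional stopping and Cauchy–Schwarz give
$$k^{-1/2}\le\mathbb E|\alpha_\tau|\le\tfrac12k^{-1/2}+\sqrt p.$$
So with probability at least $1/(4k)$, every $S_j$ has fidelity above $1/(4k)$ with $\psi_j$ after normalization. We repeat the procedure below for $O(k)$ samples, and analyze one with this property.

Let $r_1=\sqrt{C_0\ln(4k)}$. Starting from the vacuum, we maintain a list with a member within $r_1/2$ of $S_j$. To pass to $j+1$, add an arbitrary unoccupied orbital to each member. The distance becomes at most $r_1/2+\sqrt2\le r_1$. Proposition 1, with $4k$ in place of $k$, restores the bound $r_1/2$.

To obtain its moments, note that for a Slater $T$ we can draw $J$ with probability $|T(J)|^2$ in polynomial time [12]. The ratio $\psi_j(J)/T(J)$ has mean $\langle T|\psi_j\rangle$ and second moment at most $\|\psi_j\|^2$. Each nonzero amplitude of $\psi_j$ is, up to sign, an amplitude of $\psi$. For $d=O(\log k)$, the range of $\Pi_{G,d}$ has an orthonormal basis of $m^{O(\log k)}$ Slaters. We can therefore compute $\Pi_{G,d}\psi_j$ to error $\zeta\|\psi_j\|$ in time $m^{O(\log k)}/\zeta^2$. This gives all the required moments up to a common factor, as Proposition 1 allows.

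At $j=n$, some center is within $r_1/2\le r_0$ of $S$, and we finish as in Theorem 1. This last stage needs correctly normalized moments and fidelities. For independent $I\sim|\psi|^2$ and $J\sim|T|^2$, the ratio
$$\frac{T'(I)\,\psi(J)}{\psi(I)\,T(J)}$$
has mean $\langle T|\rho|T'\rangle$ and second moment at most $1$. The unknown factor cancels, so this supplies both. ∎

## III. Quantum setting

Proposition 1 and Theorem 5 hold for mixed states. For a quantum algorithm, it is therefore enough to measure fidelities and filtered moments.

**Theorem 3** (Quantum setting). *Given copies of any $n$-fermion state with $\mathsf{OPT}\ge1/k$, a quantum algorithm finds an $\varepsilon$-optimal Slater with probability at least $2/3$. It measures one copy at a time, and uses $k^{O(k)}\mathrm{poly}(m,1/\varepsilon)$ time and copies.*

*Proof.* An orbital rotation takes $\mathrm{poly}(m)$ gates. Rotating to the orbitals of $G$ and counting excitations lets us measure $\mathrm F(G)$. It also lets us block-encode $\chi(N_G)$, that is, apply it conditionally on an ancilla outcome.

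Each $K_i$ is a combination of Pauli strings with total weight $\mathrm{poly}(m,k)$. So we can block-encode $K_i\Pi_{G,d}/\alpha$ with $\alpha=\mathrm{poly}(m,k)$. We then use uniform singular value amplification [13, Theorem 30]: if $2\|A\|\le\alpha'<\alpha$, a block encoding of $A/\alpha$ yields one of $A/\alpha'$, to error $\zeta$, with $O(\frac\alpha{\alpha'}\log\frac{\alpha}{\alpha'\zeta})$ uses.

Take $\alpha'=O(\sqrt k)$. The filters preserve the range of $\Pi_{G,d}$, so composing these circuits block-encodes $M/k^{O(\log k)}$. Apply this circuit to a copy of $\rho$, then measure the ancillas and a Pauli term of $O$. Each moment costs $k^{O(\log k)}\mathrm{poly}(m)$ time and copies. The algorithm of Theorem 1 now applies. ∎

## IV. Computational hardness

**Assumption 1** (Exponential time hypothesis). *No bounded-error randomized algorithm solves $N$-variable 3-SAT in time $2^{o(N)}$.*

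This implies that the clique number of an $N$-vertex graph cannot be computed in time $2^{o(N)}$ [14]. The reduction is classical and also applies to the quantum version of the assumption.

**Theorem 4** (Hardness in the optimal fidelity). *Under Assumption 1, no randomized algorithm solves the following problem in time $2^{o(k)}$: given all amplitudes of a pure three-fermion state with $m\le k^2$ and $\mathsf{OPT}\ge1/k$, find a $10^{-4}k^{-5}$-optimal Slater. The quantum version of the assumption gives the same conclusion for quantum algorithms.*

All three access models can be simulated efficiently for such states. Hence the factor $k^{O(k)}$ cannot be replaced by $2^{o(k)}$ in any of Theorems 1–3.

The proof, in Appendix A, starts from a paired state with fidelity $1/N$ whose closest Slaters are indexed by unit vectors in $\mathbb C^N$. A small perturbation encodes a clique problem in the choice among these Slaters while barely changing the fidelity.

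## V. Optimization landscape

Near a closest Slater, the fidelity is strongly curved in all but $O(k)$ directions. This is why high precision costs only a polynomial factor.

**Theorem 5** (Local search). *Suppose $\mathsf{OPT}\ge1/k$ and $G$ is within distance $r_0$ of a closest Slater $S$. Then an $(\varepsilon/2)$-optimal Slater can be found in time $R=k^{O(k)}\mathrm{poly}(m,1/\varepsilon)$, using fidelities and filtered moments of depth $4r_0^2$ to accuracy $1/R$.*

*Proof.* **Step 1: reaching distance $\delta_0$.** Suppose $\mathrm{dist}(G,S)\le r$ with $1\le r\le r_0$. We construct $e^{O(kr^2)}$ Slaters, one within $\delta_0r$ of $S$.

Let $d_0=4r_0^2$. Put $\chi(j)=(1+j/r^2)^{-1}$ for $j\le d_0$, and $\chi(j)=0$ otherwise. The operator $\sigma=\chi(N_G)\rho\chi(N_G)$ has $\operatorname{Tr}(\sigma N_G^2)\le r^4$, so Lemma 1 applies.

For complex $z$, the vector $e^{z\hat B_G^\dagger}|S\rangle$ is a multiple of a Slater. Stationarity at $z=0$ gives $\langle S|\rho\hat B_G^\dagger|S\rangle=\mathsf{OPT}\,\langle S|\hat B_G^\dagger|S\rangle$. By Cauchy–Schwarz,
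$$|\operatorname{tr}(B\Delta)|\le\sqrt k\,\|\rho^{1/2}\hat B_G^\dagger S\|.\tag{4}$$

Let $B\in\mathcal B_i$ be a unit vector, so that $\hat B_G^\dagger$ raises $N_G$ by some $e\in\{0,1\}$. Since $\|N_GS\|^2\le r^4/4+r^2/2\le r^4$,
$$\|\rho^{1/2}\Pi_{G,d_0}\hat B_G^\dagger S\|=\Bigl\|\rho^{1/2}\chi(N_G)\hat B_G^\dagger\Bigl(1+\frac{N_G+e}{r^2}\Bigr)S\Bigr\|\le3\sqrt{Q(B)}.$$
By Lemma 2 and Eq. (1), the remaining part of $\hat B_G^\dagger S$ has squared norm at most
$$\langle S|(4N_G+2)\mathbf 1_{N_G>d_0-1}|S\rangle=O\bigl(2^{-d_0/2}\exp(r_0^2/2)\bigr)\le\frac{\kappa^2}{4k}.$$
Eq. (4) therefore shows that $\mathrm{pr}_{\mathcal B_i}\Delta$ is within $4\kappa r$ of $\mathcal V_i$. For $i=1,4,5$, enumerate a $\kappa r$-net of the ball of radius $r$ in $\mathcal V_i$. There are $e^{O(kr^2)}$ choices, and one gives these three blocks of $\Delta$ to error $5\kappa r$.

Let $X$ be the block of $\Delta$ on $\ker P_G$. It satisfies $0\preceq X\preceq1$ and $\operatorname{tr}X\le r^2$. Put $q=\lceil r^2/\kappa^2\rceil$. Every compression of $X$ is within $r^2/\sqrt q\le\kappa r$ of its rank-$q$ truncation.

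Let $Y$ be our guess for the $\mathcal L_p$ block, which we may take Hermitian. It is within $6\kappa r$ of a matrix of rank at most $q$. Let $\mathcal L'$ be spanned by its $q$ eigenvectors with largest absolute eigenvalue (or be all of $\mathcal L_p$, if that is smaller). Let $E$ project onto $\mathcal L_p\ominus\mathcal L'$. Then $\|EXE\|_F\le11\kappa r$, and
$$\|EX\|_F^2=\operatorname{tr}(X\cdot X^{1/2}EX^{1/2})\le\|X\|_F\|EXE\|_F\le11\kappa r^2.$$
So $X$ is within $O(\sqrt\kappa)r$ of its compression to $\mathcal A_p\oplus\mathcal L'$, a known space of dimension $O(k)$.

That compression is within $\kappa r$ of $WW^\dagger$, where $W$ has size $O(k)\times q$, with $\|W\|\le1$ and $\|W\|_F\le r$. Enumerate a $\kappa r$-net of this Frobenius ball and clip singular values at $1$. One of these $e^{O(kr^2)}$ choices gives $WW^\dagger$ to error $2\kappa r$. Treat the block of $-\Delta$ on $\operatorname{ran}P_G$ in the same way.

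We have now guessed $P_S$ to error $O(\sqrt\kappa)r$, with an absolute implied constant. Rounding to the nearest rank-$n$ projector at most doubles the error, which leaves it below $\delta_0r$.

Iterate over the radii $\max(1,\delta_0^jr_0)$, ending with one round at $r=1$. The final list has size $e^{O(kr_0^2)}=k^{O(k)}$ and contains a center within $\delta_0$ of $S$. We run Steps 2 and 3 from every member and keep the best result. From now on, $G$ denotes this good center.

**Step 2: reducing to $O(k)$ variables.** For $Z\in\mathrm{Hom}(\operatorname{ran}P_G,\ker P_G)$, let $|Z\rangle=e^{\hat Z}|G\rangle$. This is a multiple of a Slater, with squared norm $\det(1+Z^\dagger Z)$. Write $Z=Z_1+iZ_2$ and use the real coordinates $x=(Z_1,Z_2)$. The coordinate $x^\star$ of $S$ satisfies $|x^\star|^2=\sum\tan^2\theta_i\le\delta_0^2$.

The fidelity extends holomorphically to complex $x$ as
$$\mathrm F(x)=\frac{\langle Z'|\rho|Z\rangle}{\det(1+Z'^\dagger Z)},\qquad Z'=\overline{Z_1}+i\overline{Z_2}.$$
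Here $\|Z\|_F^2+\|Z'\|_F^2=2|x|^2$. By Cauchy–Schwarz, the numerator has modulus at most $\mathsf{OPT}\,e^{|x|^2}$. For $|x|\le1/2$, the denominator has modulus at least $1-\|Z'^\dagger Z\|_1\ge1-|x|^2$. Thus $|\mathrm F|\le1.8\,\mathsf{OPT}$ on this ball.

Cauchy's estimates now give $\mathrm F(G)\ge(1-O(\delta_0))\mathsf{OPT}$. An estimate $\nu$ of $\mathrm F(G)$ is therefore within one percent of $\mathsf{OPT}$. Put $f=\mathrm F/\nu$. Then $|f|\le2$. On $|x|\le1/4$, its first three derivatives have operator norm at most an absolute constant $C\ge1$.

The quadratic Taylor term of $f$ at zero is
$$-f(0)\|Z\|_F^2+\nu^{-1}\langle G|\hat Z^\dagger\rho\hat Z|G\rangle+\nu^{-1}\operatorname{Re}\langle G|\rho\hat Z^2|G\rangle.$$
The second term is a positive semidefinite real form with trace at most $2/\nu=O(k)$. In the third term, each double excitation arises from four ordered pairs of single excitations. Its squared Frobenius norm is therefore at most $8\|\rho G\|^2/\nu^2\le8\,\mathsf{OPT}/\nu^2=O(k)$. Each of these two forms has $O(k)$ eigenvalues above $1/8$. Since $f(0)\ge0.98$, all but $O(k)$ eigenvalues of the Hessian lie below $-1.4$.

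Estimate the Hessian at zero to operator-norm error $1/8$ by finite differences. Let $\mathcal W$ be the span of its estimated eigenvectors with eigenvalue at most $-1$, and let $H$ be the estimate restricted to $\mathcal W$. The complement $\mathcal U$ has dimension $h=O(k)$. Write $x=(u,v)\in\mathcal U\oplus\mathcal W$.

We eliminate $v$ by the Lyapunov–Schmidt method, iterating
$$\Phi_u(v)=v-H^{-1}\nabla_vf(u,v).$$
Put $b=14C\delta_0$, and take $\delta_0$ small enough that $C(b+6\delta_0)\le1/8$. For complex $|u|\le6\delta_0$ and $|v|\le b$, the derivative of $\Phi_u$ has norm at most $1/4$. Since $\nabla f(x^\star)=0$, we also have $|\Phi_u(0)|\le7C\delta_0=b/2$.

So $\Phi_u$ is a contraction of the ball $|v|\le b$. Its fixed point $v(u)$ is holomorphic in $u$, and real for real $u$. By uniqueness, $x^\star=(u^\star,v(u^\star))$.

The function $\tilde f(u)=f(u,v(u))$ is therefore holomorphic and bounded by $2$. Its maximum over real $u$ is $\mathsf{OPT}/\nu$, attained at $u^\star$, where $|u^\star|\le\delta_0$. Iterating $\Phi_u$ with finite-difference gradients computes $v(u)$ and $\tilde f(u)$ to error $\zeta$ at cost $\mathrm{poly}(m,k,1/\zeta)$.

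**Step 3: maximizing $\tilde f$.** If $h=0$ we are done. Otherwise, cover the real ball $|u|\le\delta_0$ by $k^{O(k)}$ cubes of half-side $\delta_0/\sqrt h$. Around each cube, the polydisc of radius $4\delta_0/\sqrt h$ lies in $|u|\le6\delta_0$. In any one variable, the degree-$p$ Taylor polynomial of $\tilde f$ thus has error at most $4^{-p}$ on the cube.

Interpolate at $p+1$ Chebyshev nodes in each variable. The one-variable interpolation operator has norm at most $p+1$. Telescoping over the variables, and allowing error $\zeta$ in the data, the uniform error is at most
$$h(p+2)^h4^{-p}+(p+1)^h\zeta.$$
This is at most $\varepsilon/20$ for a suitable $p=O(k\log k+\log\frac1\varepsilon)$ and $\zeta=\varepsilon/[40(p+1)^h]$. Since $(\ln\frac1\varepsilon)^h\le h!/\varepsilon$, we have $(p+1)^h\le k^{O(k)}/\varepsilon$.

By Renegar's theorem [15], feasibility of $s$ polynomial inequalities of degree $D$ in $h$ real variables, with $\ell$-bit coefficients, can be decided in time $(sD)^{O(h)}\mathrm{poly}(\ell)$. Bisection on the value and then on the coordinates maximizes each interpolant to error $\varepsilon/20$. This takes time $(hp)^{O(h)}=k^{O(k)}\mathrm{poly}(1/\varepsilon)$.

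Computing $v(u)$ at the best point gives an $(\varepsilon/4)$-optimal Slater. The selection among centers, using fidelity estimates of accuracy $\varepsilon/8$, loses at most another $\varepsilon/4$. ∎

## VI. Discussion

At fixed accuracy, the closest Slater can be learned in polynomial time for any particle number, classically as well as quantumly. Under Assumption 1, the exponent in the dependence on $1/\mathsf{OPT}$ is now known up to a logarithm.

Several questions remain. In terms of $\varepsilon$ alone, Theorem 4 excludes only time $2^{o(\varepsilon^{-1/5})}\mathrm{poly}(m)$. We do not know whether the factor $m^{O(\log k)}$ is necessary under sample access. Our quantum algorithm uses a number of copies exponential in $k$, whereas Ref. [1] uses polynomially many, and it would be useful to combine the two guarantees. Our classical results concern pure states and do not cover the noisy-fidelity oracle that Ref. [1] defines for mixed states. Finally, our constants are large, and a practical implementation would need to reduce them substantially.

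## Appendix A: Computational hardness

*Proof of Theorem 4.* Take a graph with $N$ vertices and clique number $\omega$. Let $\mathcal E$ be its set of ordered adjacent pairs, and put $\beta=1/(10N)$. We use modes $i^\uparrow,i^\downarrow$ for each vertex, together with auxiliary modes $e_0$ and $e_{ij}$ for $(i,j)\in\mathcal E$. Define
$$\Phi=e_0\wedge\sum_ii^\uparrow\wedge i^\downarrow+\beta\sum_{(i,j)\in\mathcal E}e_{ij}\wedge i^\uparrow\wedge j^\downarrow=:\sum_ae_a\wedge\Omega_a.$$
With $k=N+1$, we have $\|\Phi\|^2\le k$ and $m\le k^2$.

Let $\Lambda$ be the maximum of $\sum_a|\langle T|\Omega_a\rangle|^2$ over two-particle Slaters $T$. As in Ref. [1], write $T=(a_1^\uparrow+b_1^\downarrow)\wedge(a_2^\uparrow+b_2^\downarrow)$. Its opposite-spin component is $a_1\otimes b_2-a_2\otimes b_1$, and $|a_1||b_2|+|a_2||b_1|\le1$. The triangle inequality then gives $|\langle T|\Omega_0\rangle|\le1$ and
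$$\Lambda=\max_{|x|=|y|=1}\Bigl[\,\Bigl|\sum_ix_iy_i\Bigr|^2+\beta^2\sum_{(i,j)\in\mathcal E}|x_i|^2|y_j|^2\Bigr].$$

The Motzkin–Straus theorem [16] states that the maximum of $\sum_{\mathcal E}p_ip_j$ over probability vectors $p$ is $1-1/\omega$. If the first term above equals $1-s^2$, the distributions $|x_i|^2$ and $|y_i|^2$ have total variation distance at most $s$. The bracket is then at most $1-s^2+\beta^2(1-1/\omega+s)$. Taking $y=\bar x$ for the lower bound, we obtain
$$0\le\Lambda-1-\beta^2(1-1/\omega)\le\beta^4/4.\tag{5}$$

We claim that $\max_S|\langle S|\Phi\rangle|^2=\Lambda$. This value is attained by wedging the best $T$ with a suitable auxiliary orbital.

Conversely, diagonalizing the auxiliary projector on the occupied space of $S$ gives orbitals $\cos\theta_i\,u_i+\sin\theta_i\,v_i$, for $i=1,2,3$. The $u_i$ are orthogonal auxiliary orbitals and the $v_i$ are orthogonal vertex orbitals, each of norm one or zero. Put $q_1=|\langle u_1\wedge v_2\wedge v_3|\Phi\rangle|$, and define $q_2,q_3$ cyclically.

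We have $q_i\le\sqrt\Lambda$ and $q_i\le|\langle u_i|e_0\rangle|+\beta$. Hence $\sum q_i^2\le(1+\sqrt3\beta)^2\le3/2$. Label the orbitals so that $q_1$ is largest. Then $q_2^2+q_3^2\le1\le\Lambda$. With $c=\sin\theta_2\sin\theta_3$,
$$\begin{aligned}|\langle S|\Phi\rangle|&\le c\,q_1\cos\theta_1+\sin\theta_1\,(q_2\cos\theta_2\sin\theta_3+q_3\sin\theta_2\cos\theta_3)\\&\le\sqrt\Lambda\,\bigl(c\cos\theta_1+\sqrt{1-c^2}\,\sin\theta_1\bigr)\le\sqrt\Lambda.\end{aligned}$$

Thus $\mathsf{OPT}=\Lambda/\|\Phi\|^2\ge1/k$. Evaluating the fidelity of a $10^{-4}k^{-5}$-optimal Slater determines $\Lambda$ to within $\beta^4$. The possible values of $\beta^2(1-1/\omega)$ differ by at least $\beta^2/N^2=100\beta^4$. Eq. (5) therefore determines $\omega$, and a $2^{o(k)}$-time algorithm would contradict Assumption 1. ∎

## Appendix B: Technical lemmas

Vectors in this appendix may include a purifying register, on which all operators act trivially.

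**Lemma 2** (Sums of squares of one-body operators). *For Frobenius-orthonormal matrices $B_1,\dots,B_h$,*
$$\sum_j\hat B_{j,G}^\dagger\hat B_{j,G}\preceq4N_G+2h.$$
*If all $B_j$ belong to $\mathcal B_4$, or all belong to $\mathcal B_5$, then also $\sum_jQ(B_j)\le4d+\mu h/2$.*

*Proof.* Write $B_j=A_{2j-1}+iA_{2j}$ with each $A_i$ Hermitian. Then $\sum\|A_i\|_F^2=h$ and $\sum\hat B_{j,G}^\dagger\hat B_{j,G}\preceq2\sum\hat A_{i,G}^2$.

In a Slater $S$, the operator $\hat A_{i,G}$ has mean $a_i=\operatorname{tr}(A_i\Delta)$ and variance $v_i=\|(1-P_S)A_iP_S\|_F^2$. Bessel's inequality gives
$$\sum_i a_i^2=\sum_j|\operatorname{tr}(B_j\Delta)|^2\le\|\Delta\|_F^2=2\langle S|N_G|S\rangle.$$
Suppose $V$ is a Hermitian one-body operator plus a constant, with $\sum v_i\le\langle S|V|S\rangle$ for every $S$. We claim that
$$H=\sum_i\hat A_{i,G}^2-2N_G-2V\preceq0.$$

Let $\Psi$ be an eigenvector of $H$ with eigenvalue $\lambda$. Let $S$ be a Slater of maximal overlap with $\Psi$, and scale $\Psi$ so that $\langle S|\Psi\rangle=1$. Take a Hermitian $A$, and let $v$ be the variance of $\hat A$ in $S$. For real $t$, the vector $e^{t\hat A_S}S$ is a multiple of a Slater, so
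$$\operatorname{Re}\langle S|e^{t\hat A_S}|\Psi\rangle\le\|e^{t\hat A_S}S\|=1+t^2v+O(t^3).$$
It follows that $\operatorname{Re}\langle S|\hat A_S|\Psi\rangle=0$ and $\operatorname{Re}\langle S|\hat A_S^2|\Psi\rangle\le2v$. Therefore
$$\lambda=\operatorname{Re}\langle S|H|\Psi\rangle\le\sum_i(a_i^2+2v_i)-2\langle S|N_G+V|S\rangle\le0.$$
This proves the claim, and so $\sum\hat B_{j,G}^\dagger\hat B_{j,G}\preceq4N_G+4V$.

Since $v_i\le\|A_i\|_F^2/2$, we may take $V=h/2$, which gives the first statement. For the second, put $Y=\sum A_i^2$. This is positive semidefinite, has trace $h$, and is supported on $\mathcal L_p$ or $\mathcal L_h$. Both $\operatorname{tr}(YP_S)$ and $\operatorname{tr}(Y(1-P_S))$ bound $\sum v_i$. Take $V=\hat Y$ for $\mathcal L_p$ and $V=h-\hat Y$ for $\mathcal L_h$. In either case $\operatorname{Tr}(\sigma V)\le\mu h/8$, while $\operatorname{Tr}(\sigma N_G)\le d$. ∎

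*Proof of Lemma 1.* (a) Both occupation forms have trace at most $d$. So $\mathcal A_p$ and $\mathcal A_h$ have dimension at most $8d/\mu=O(k)$.

Let $h_i=\dim\mathcal V_i$, and let $\Sigma_i$ be the sum of $\hat B_G^\dagger\hat B_G$ over an orthonormal basis of $\mathcal B_i$. Computing with matrix units, and using $c_i^\dagger c_j-\delta_{ij}=-c_jc_i^\dagger$ for $\mathcal B_3$, we get
$$\Sigma_1=N_G^2,\qquad\Sigma_2\preceq(\dim\mathcal A_p)N_G,\qquad\Sigma_3\preceq(\dim\mathcal A_h)N_G.\tag{6}$$
Taking expectations in $\sigma$ gives $h_1\le d^2/\mu=O(kr^2)$ and $h_2,h_3=O(kd/\mu)=O(k^2)$.

For $i=4,5$, Lemma 2 gives $\mu h_i\le4d+\mu h_i/2$, so $h_i=O(k)$. It also gives $\mu h_1\le4d+2h_1$. If $\mu\ge4$, this implies $h_1=O(k)$. If $\mu<4$, then $r^2=O(k)$ and so $h_1=O(k^2)$.

(b) The expectation is at most the sum of $\|\hat B_G\phi\|^2$ over an orthonormal basis of $\mathcal V$. By Eq. (6), blocks $2$ and $3$ contribute $O(kd)$. By Lemma 2, each other block contributes at most $4d+2h_i=O(kr^2)$.

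(c) The five blocks and their adjoints cover every matrix entry. Hence $\|X\|_F\le\sqrt2\,\|\mathrm{pr}_{\mathcal B}X\|_F$ for Hermitian $X$. Choose the Hermitian $X$ that minimizes $\|\mathrm{pr}_{\mathcal B}X-Y\|_F$. Orthogonal projection is a contraction, so $\|X-\Delta\|_F\le\sqrt2\,s$. The rank-$n$ projector nearest to $P_G+X$ is then within $2\sqrt2\,s$ of $P_S$. ∎

**Lemma 3** (Fluctuations near a Slater). *If $\|\phi\|=\|B\|_F=1$ and $w=\|2^{-N_S}\phi\|^2$, then*
$$\|2^{-N_S}\hat B_S\phi\|^2\le8w\log_2(2/w).$$

*Proof.* We have $2^{-N_S}\hat B_S=\hat B'_S2^{-N_S}$, where $B'$ is obtained by scaling the two off-diagonal blocks of $B$, relative to $P_S$, by $2$ and $1/2$. So $\|B'\|_F\le2$. Lemma 2 bounds the left side by $4w\,\mathbb E(4N_S+2)$, where the expectation is in the state $2^{-N_S}\phi/\sqrt w$. In that state $\mathbb E\,4^{N_S}=1/w$, so Jensen's inequality gives $\mathbb EN_S\le\log_4(1/w)$. ∎

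**Lemma 4** (Truncation and separation). *Let $s\ge r_0/20$ and write $\Pi_T=\Pi_{T,4s^2}$.*

*(a) If $\mathrm F(S)\ge1/k$ and $\mathrm{dist}(S,T)\le s$, then $\operatorname{Tr}(\rho\Pi_T)\ge\langle S|\Pi_T\rho\Pi_T|S\rangle\ge1/(4k)$.*

*(b) If $\mathrm{dist}(T,T')\ge9s$, then $\|\Pi_T\Pi_{T'}\|\le1/(20k)$.*

*Proof.* The choice of $C_0$ ensures $e^{-2s^2}\le1/(20k)$.

(a) By Eq. (1) and Markov's inequality, $\|(1-\Pi_T)S\|^2\le2^{-4s^2}e^{s^2/2}\le1/(4k)$. The triangle inequality gives $\|\rho^{1/2}\Pi_TS\|\ge\frac12k^{-1/2}$.

(b) The operator $2^{-N_T}2^{-N_{T'}}$ is the $n$th exterior power of a matrix, so it attains its norm on a Slater $U$. Let $U'$ be the normalization of $2^{-N_{T'}}U$. The tangents of its principal angles to $T'$ are half those of $U$, so $\mathrm{dist}(U',T')\le\mathrm{dist}(U,T')$. Applying Eq. (1) twice with $x=1/4$,
$$\|2^{-N_T}2^{-N_{T'}}\|^2\le e^{-\frac38[\mathrm{dist}(U',T)^2+\mathrm{dist}(U',T')^2]}\le e^{-\frac3{16}\mathrm{dist}(T,T')^2}.$$
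Finally, $\|\Pi_T2^{N_T}\|\le2^{4s^2}$, and likewise for $T'$. Therefore
$$\|\Pi_T\Pi_{T'}\|\le4^{4s^2}e^{-243s^2/32}\le e^{-2s^2}\le\frac1{20k}.\qquad∎$$
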